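# The best condition number attainable by dilation in the sparse FFT

Claude

*Autonomous unpublished manuscript*

**Abstract** The deterministic sparse FFT of Plonka, Wannenwetsch, Cuyt and Lee solves $M\times M$ Vandermonde systems whose knots arise from a support set modulo $N=2^J$ by dilation with a free parameter $\sigma$. In this paper, we ask how small the condition number is for the best $\sigma$. For a uniformly random support with $N\ge M^2$ and $\log N=o(M)$, we show that it equals $\exp\big((1+o(1))\,\pi^2\sqrt{M/(2\log N)}\big)$ with high probability. In the same setting, a parameter that maximizes the minimal distance of the knots gives at least $\exp(\sqrt M/\log^3M)$, even when the best parameter gives a polynomial condition number. The main tool is a sharp logarithmic estimate of the probability that a random Vandermonde matrix is unusually well conditioned. For the worst support, the logarithm of the best condition number lies between $c\sqrt M\log\log M$ and $C\sqrt M\log M$ for large $M$.

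**Keywords** Sparse FFT · Vandermonde matrices · Condition number · Small ball probability

**Mathematics Subject Classification** 65T50 · 15A12 · 60B20

## 1 Introduction

A Vandermonde matrix with knots on the unit circle can be a multiple of a unitary matrix, but it can also be exponentially ill-conditioned. Sparse FFT algorithms have some control over the knots, since sampling with step size $\sigma$ replaces each knot by its $\sigma$-th power. How much stability can be gained in this way?

Let $N=2^J$, $\omega_N:=\mathrm e^{-2\pi\mathrm i/N}$, and $I=\{n_1,\dots,n_M\}\subset\{0,\dots,N-1\}$. The algorithm in [16] recovers a sparse vector through its periodizations. If the current periodization has support $I$ and length $N>M^2$, it solves a system with the matrix
$$\mathbf V_M(\sigma):=\big(\omega_N^{\sigma pn_k}\big)_{p=0,k=1}^{M-1,M}.$$
The parameter is selected so as to enlarge the minimal periodic distance $d_\sigma$ of the numbers $\sigma n_k \bmod N$. However, the bounds in [13, 16] that turn $d_\sigma$ into a condition number need more than $N/d_\sigma\ge M$ rows, and do not cover the square matrix. We therefore study
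$$\kappa_{\min}:=\min_{1\le\sigma<N}\kappa_2(\mathbf V_M(\sigma))$$
directly, where $\kappa_2$ is the spectral condition number. To our knowledge, its growth has not been considered before.

Our main result concerns uniformly random supports, the model used for the experiments in [16, 17]. If $N\ge M^2$ and $\log N=o(M)$, then, with probability tending to one,
$$\log\kappa_{\min}=(1+o(1))\,\pi^2\sqrt{\frac{M}{2\log N}}.\tag{1.1}$$
Thus no selection rule gives a polynomial condition number before $\log N$ reaches the order $M/\log^2M$. A bounded condition number becomes available when $\log N$ has order $M$.

Under the assumptions of (1.1), we also show that maximizing $d_\sigma$ leaves $\log\kappa_2\ge\sqrt M/\log^3M$ with high probability. The distance criterion therefore misses the well-conditioned matrices when they do exist.

For arbitrary supports, at least half of the odd parameters give $\log\kappa_2=\mathcal O(\sqrt M\log M)$. For large $M$ and every $N=2^J\ge4M$, some support has $\log\kappa_{\min}\ge c\sqrt M\log\log M$.

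Random powers of the knots were used to improve conditioning in [4]. Plonka and von Wulffen [17] observed average condition numbers of up to about $10^{15}$ for $M=50$ in spite of a parameter search, and turned to rectangular matrices. By (1.1), a better search cannot remove this instability. Shah and Urschel [18] showed that, without a choice of $\sigma$, the worst case is exponential in $M$, and found the exact rates. The analogous optimization of the discrepancy over real dilations was studied by Konyagin, Ruzsa and Schlag [7], with worst-case bounds of order $\sqrt{M/\log M}$ and $\sqrt M\log M$.

The closest earlier result is due to Tucci and Whiting [20]. Using a Brownian bridge, they showed that for independent uniform knots the smallest singular value is typically exponentially small in $\sqrt M$. This corresponds to one fixed parameter. The best of $N$ parameters is instead governed by events of probability about $1/N$, and these are what we have to estimate.

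In Section 2, we compare the condition number with a logarithmic potential. Section 3 determines the probability of an unusually small condition number. Section 4 contains the proof of (1.1) and the analysis of the distance criterion. Arbitrary supports are treated in Section 5.

## 2 Condition numbers and logarithmic potentials

Logarithms are natural, and $C,c$ denote positive constants that may change from line to line. Limits refer to $M\to\infty$, and "with high probability" means with probability tending to one.

Let $\mathbb T:=\mathbb R/\mathbb Z$ and $e(t):=\mathrm e^{2\pi\mathrm it}$. For $t\in\mathbb T$, let $|t|$ be the distance to zero. For $\theta\in\mathbb T^M$, let $\kappa(\theta)\in[1,\infty]$ be the condition number of $\mathbf V=(e(p\theta_k))_{p=0,k=1}^{M-1,M}$, and let $\operatorname{sep}\theta:=\min_{k\ne l}|\theta_k-\theta_l|$. We also call the $\theta_k$ knots. With $\mathbf n=(n_k)_{k=1}^M$, we have $\kappa_2(\mathbf V_M(\sigma))=\kappa(\sigma\mathbf n/N)$.

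For $0<\Delta\le1$, the kernel
$$h_\Delta(t):=\log|1-\mathrm e^{-2\pi\Delta}e(t)|=-\sum_{r\ge1}\frac{\mathrm e^{-2\pi r\Delta}}{r}\cos2\pi rt\tag{2.1}$$
has mean zero and satisfies
$$|h_\Delta^{(j)}(t)|\le C(|t|+\Delta)^{-j}\quad(j=1,2),\qquad \|h_\Delta\|_\infty+\|h_\Delta'\|_1\le C\log(2/\Delta).\tag{2.2}$$
Let $\psi_\Delta$ be the Poisson kernel with Fourier coefficients $\mathrm e^{-2\pi|r|\Delta}$. We define the potential and its oscillation by
$$U_\Delta(x):=\sum_{k=1}^Mh_\Delta(x-\theta_k),\qquad \Omega_\Delta(\theta):=\operatorname{osc}U_\Delta=\sup U_\Delta-\inf U_\Delta .$$
Moving each knot by at most $\delta$ changes $U_\Delta$ by at most $CM\delta/\Delta$. If $F$ is a periodic primitive of $\sum_k\delta_{\theta_k}-M\,\mathrm dt$, then $U_\Delta=h_\Delta'*F$, and $D(\theta):=\operatorname{osc}F$ is the discrepancy of the knots.

Comparisons between condition numbers and potentials up to polynomial factors appear in [18, 20]. We need versions that lose no power of $M$. Part (ii) below is a polynomial analogue of the interpolation theorem for sine-type functions [9], and (iv) is of the type proved in [2].

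**Lemma 2.1** *Let $M\ge2$, $\theta\in\mathbb T^M$, and $0<\Delta\le1/M$.*

(i) *We have $U_\Delta(x)-U_\Delta(y)\le\log\kappa(\theta)+\log(1+C|x-y|/\Delta)$ for all $x,y$.*

(ii) *If $\operatorname{sep}\theta\ge\Delta$, then $\log\kappa(\theta)\le\Omega_\Delta(\theta)+C$.*

(iii) *An arc of length $\ell$ contains at most $C(1+M\ell+\log\kappa(\theta))$ knots.*

(iv) *We have $D(\theta)\le C(1+\Omega_{1/M}(\theta)\log M)$.*

*Proof* Put $z_k=e(\theta_k)$, $P(\zeta)=\prod_k(\zeta-z_k)$, and $\rho=\mathrm e^{-2\pi\Delta}$, so that $U_\Delta(x)=\log|P(\rho e(x))|$. A polynomial $q$ of degree less than $M$ with coefficient vector $\mathbf q$ satisfies $\mathbf V^T\mathbf q=(q(z_k))_k$. In (i) and (iii), we may assume that $\mathbf V$ is invertible.

1. Let $z=\rho e(x)$, $w=\rho e(y)$, and $q(\zeta)=(P(\zeta)-P(w))/(\zeta-w)$. Then
$$|q(z_k)|=\frac{|P(w)|}{|1-\bar wz_k|}\le\frac{|P(w)|}{1-\rho^M}\Big|\sum_{p=0}^{M-1}\bar w^pz_k^p\Big|.$$
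Hence $\|\mathbf V^T\mathbf q\|_2\le\sqrt M\|\mathbf V\|_2|P(w)|/(1-\rho^M)$. Since $1-\rho^M\ge cM\Delta$, we find
$$|q(z)|\le\sqrt M\|\mathbf q\|_2\le C\kappa(\theta)|P(w)|/\Delta .$$
Now $P(z)=P(w)+(z-w)q(z)$ gives (i).

2. For $\operatorname{sep}\theta\ge\Delta$, the large sieve inequality [14] bounds the sum of $|\sum_kc_kz_k^p|^2$ over $H$ consecutive integers $p$ by $(H+1/\Delta)\sum_k|c_k|^2$. In particular, $\|\mathbf V\|_2^2\le2/\Delta$.

For any $q$ of degree less than $M$, put $c_k=q(z_k)/P'(z_k)$. Partial fractions give $(q/P)(\zeta)=-\sum_{p\ge0}\zeta^p\sum_kc_kz_k^{-p-1}$ for $|\zeta|<1$. Applying the large sieve to blocks of length $\lceil1/\Delta\rceil$, we obtain
$$\int_{\mathbb T}|(q/P)(\rho e(x))|^2\,\mathrm dx\le C\Delta^{-1}\sum_k|c_k|^2 .$$
Further, $|\rho z_k-z_l|^2=(1-\rho)^2+\rho|z_k-z_l|^2$ and $\sum_{l\ne k}\Delta^2/|\theta_k-\theta_l|^2\le C$. Therefore $|P(\rho z_k)|\le C\Delta|P'(z_k)|$. Together these estimates yield
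$$\rho^M\|\mathbf q\|_2\le C\mathrm e^{\Omega_\Delta}\Delta^{1/2}\|\mathbf V^T\mathbf q\|_2 .$$
Since $\rho^M\ge\mathrm e^{-2\pi}$, (ii) follows.

3. After a rotation, let $m+1$ knots lie in $[-\ell/2,\ell/2]$. Choose a unit vector $\mathbf c$ supported on them with $\sum_kc_k\theta_k^j=0$ for $0\le j<m$. By Taylor's formula, each entry of $\mathbf V\mathbf c$ has modulus at most $\sqrt{m+1}\,(\pi M\ell)^m/m!$. This is at most $\mathrm e^{-m}$ if $m\ge2\mathrm e^2\pi M\ell$. In that case, $\|\mathbf V\|_2\ge\sqrt M$ gives $\kappa(\theta)\ge\mathrm e^m$, which proves (iii).

4. Let $\Delta=1/M$, choose $F$ with mean zero, and put $a=\|F\|_\infty\le M$. Comparing Fourier coefficients gives $h_\Delta'*U_\Delta=-\pi^2\psi_{2\Delta}*F$. Thus $\|\psi_{2\Delta}*F\|_\infty\le C\Omega_\Delta\log M$.

Since $F(t)+Mt$ is nondecreasing, $F$ has constant sign and modulus at least $a/2$ on an arc of length $a/(2M)$. The Poisson kernel centered at its midpoint has mass at most $C/a$ outside this arc. Hence $\|\psi_{2\Delta}*F\|_\infty\ge a/2-C$, and $D\le2a$ gives (iv). □

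**Lemma 2.2** *Let $0<\Delta\le\ell\le1$. Suppose that a measurable function $F$ on $\mathbb T$ satisfies $|F|\le\lambda$ and $|\int_AF|\le\lambda\ell$ for all arcs $A$. Then $\|h_\Delta'*F\|_\infty\le C\lambda\log(2\ell/\Delta)$.*

*Proof* By (2.2), the range $|t|\le\ell$ contributes at most this amount to $\int h_\Delta'(t)F(x-t)\,\mathrm dt$. On the remaining range, integration by parts gives at most $\lambda\ell\cdot C/\ell$. □

## 3 Well-conditioned matrices with random knots

Throughout this section, $\theta$ is uniformly distributed on $\mathbb T^M$, and $L=L(M)$ satisfies
$$L\to\infty,\qquad T:=M/L^2\to\infty .\tag{3.1}$$

**Theorem 3.1** *Under assumption* (3.1),
$$\mathbb P\big(\kappa(\theta)\le\mathrm e^L\big)=\exp\Big(-\Big(\frac{\pi^4}{2}+o(1)\Big)\frac M{L^2}\Big).$$

This resembles the small deviation theorem for random walks in [12], but here each value of the potential depends on all the knots. We will use the following classical facts. Let $W$ be a standard Brownian motion and $B$ a standard Brownian bridge.

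(a) Let $F_m(t)$ be the number of $m$ independent uniform points that lie in $[0,t]$, minus $mt$. Then $\mathbb P(\|F_m\|_\infty>\lambda)\le C\mathrm e^{-2\lambda^2/m}$, see [19]. By [6], there is a coupling such that, for all $s>0$,
$$\mathbb P(\|F_m-\sqrt mB\|_\infty>C\log m+s)\le C\mathrm e^{-cs}.$$

(b) Let $X$ be centered Gaussian and let $\mathcal K$ be closed, convex and symmetric. Anderson's inequality states that $\mathbb P(X+v\in\mathcal K)\le\mathbb P(X\in\mathcal K)$ for all $v$. The Khatri–Šidák inequality states that $\mathbb P(X\in\mathcal K,\,|f(X)|\le t)\ge\mathbb P(X\in\mathcal K)\,\mathbb P(|f(X)|\le t)$ for continuous linear functionals $f$. See [10].

(c) We have $\mathbb P(\sup_{[0,\tau]}|W|\le\epsilon)\le\frac4\pi\mathrm e^{-\pi^2\tau/(8\epsilon^2)}$, and $\log\mathbb P(\operatorname{osc}B\le\epsilon)\sim-\pi^2/(2\epsilon^2)$ as $\epsilon\to0$. See [8, 10, 19].

For $r\ge1$, the Fourier coefficients of $B$ are independent, rotation invariant complex Gaussians. Multiplying them by $-\mathrm i$ shows that the conjugate function $\widetilde B$ has the same law as $B-\int B$. By (2.1),
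$$h_\Delta'*B=\pi\,\psi_\Delta*\widetilde B.\tag{3.2}$$

We prove both halves of Theorem 3.1 in a slightly stronger form, which will allow us to pass to knots on a grid.

**Lemma 3.2** *Let $\mathcal A$ be the event that $\kappa(\theta')\le\mathrm e^L$ for some $\theta'$ with $\max_k|\theta_k'-\theta_k|\le\sqrt L/M^2$. Then $\mathbb P(\mathcal A)\le\exp(-(\pi^4/2-o(1))T)$.*

*Proof* 1. Put $\Delta=1/M$, $H=\lceil M/L^{5/2}\rceil$, and $\mu=M/H$. Then $L^2\le\mu\le L^{5/2}$ for large $M$. Divide $\mathbb T$ into the arcs $A_b=[b/H,(b+1)/H)$, and let $m_b$ be the number of knots in $A_b$. Applying Lemma 2.1 (i) and (iii) to $\theta'$, we see that $\mathcal A$ implies
$$\operatorname{osc}_{A_b}U_\Delta\le L+C\sqrt L,\qquad m_b\le C_0\mu\qquad\text{for all }b,\tag{3.3}$$
where $C_0\ge1$ is an absolute constant.

2. Let $u=h_{1/\mu}'*F_m$ be the potential of $m\le C_0\mu$ independent uniform points. We use the coupling in (a) with $s=L^{4/5}$. By Fernique's theorem on Gaussian tails of seminorms, the $2/5$-Hölder seminorm of $\widetilde B$ is at most $\sqrt L$, except with probability $C\mathrm e^{-cL}$. When this bound holds,
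$$\sqrt m\,\|\psi_{1/\mu}*\widetilde B-\widetilde B\|_\infty\le C\mu^{1/10}\sqrt L\le CL^{3/4}.$$
Together with (2.2) and (3.2), this gives
$$\mathbb P\big(\|u-\pi\sqrt m\widetilde B\|_\infty>L^{9/10}\big)\le\mathrm e^{-L^{3/4}}.\tag{3.4}$$
If $H=1$, then $T\le\sqrt L$, and the lemma follows from (3.3), (3.4) and (c). From now on let $H\ge2$, so that $\mu\ge L^{5/2}/2$.

3. We condition on counts $m_b\le C_0\mu$. The functions
$$u_b(x):=\sum_{\theta_k\in A_b}h_{1/\mu}(H(x-\theta_k))=\sum_{\theta_k\in A_b}\sum_{j=0}^{H-1}h_\Delta(x-\theta_k-j/H)$$
are then independent, and each is a rescaled potential as in step 2. Moreover, $U_\Delta-u_b$ is a difference of two potentials whose knots lie outside $A_b$, with at most $C_0\mu$ knots per arc in each potential.

Let $x_b$ be the midpoint of $A_b$. The function $h_\Delta(x-y)$ is the real part of $\log(1-e(x-y+\mathrm i\Delta))$, whose second derivative is $-\sum_{\nu\in\mathbb Z}(x-y+\mathrm i\Delta+\nu)^{-2}$. Summing over the knots, we find that the $j$-th Taylor coefficient of $U_\Delta-u_b$ at $x_b$ has modulus at most $C\mu(2H)^j$ for $j\ge2$.

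Fix $0<\eta<1$, and let $A_b'$ be the concentric arc of length $(1-\eta)/H$. On $A_b'$, the Taylor polynomial of degree $d=\lceil\log^2L\rceil$ has error at most $C\mu(1-\eta)^d/\eta\le1$. Thus (3.3) implies the conditionally independent events
$$\mathcal E_b:\qquad \sup_{A_b'}|u_b-q|\le L/2+C\sqrt L\quad\text{for some real polynomial $q$ of degree at most $d$}.$$

4. After rescaling, $A_b'$ becomes $[\eta/2,1-\eta/2]$. On this interval, $\widetilde B$ differs by an affine function from a Brownian motion $W$ started at the left end point. Outside an event of probability $2\mathrm e^{-L^{3/4}}$, the approximation in (3.4) holds and $\sup|W|\le\sqrt L$. Then $\mathcal E_b$ forces $\pi\sqrt{m_b}\,W$ to lie within $L/2+2L^{9/10}$ of a polynomial of degree at most $d$ and supremum norm at most $L^2$.

These polynomials form a ball in a normed space of dimension $d+1$. They therefore have a $1$-net with at most $(3L^2)^{d+1}$ elements. Applying Anderson's inequality and (c) to each element gives
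$$\mathbb P(\mathcal E_b)\le\exp\Big(-\frac{\pi^4}{2}\,\frac{1-\eta}{(1+\eta)^2}\,\frac{m_b}{L^2}+C\log^3L\Big).$$
The exceptional probability has been absorbed here, since $m_b/L^2\le C_0\sqrt L$. We multiply over $b$ and use $\sum_bm_b=M$ and $H\log^3L=o(T)$. The resulting bound does not depend on the counts, and $\eta$ is arbitrary. □

**Lemma 3.3** *Let $\Delta=1/(L^4M)$ and $\mathcal G_L:=\{\theta:\operatorname{sep}\theta\ge2\Delta,\ \Omega_\Delta(\theta)\le L\}$. Then $\mathbb P(\mathcal G_L)\ge\exp(-(\pi^4/2+o(1))T)$.*

*Proof* Divide $\mathbb T$ into $H=\lceil M/L^3\rceil=o(T)$ blocks of length $\ell=1/H$, so that $L^2\le M\ell\le L^3$. Divide each block into $\lceil M\ell/L^{1.9}\rceil$ equal cells. Let $R$ be the total number of cells. Then $\mu:=M/R\sim L^{1.9}$. For $v\in\mathbb R^R$, indexed modulo $R$, let $\nu_v$ be the measure that spreads the mass $v_b$ uniformly over the cell $[b/R,(b+1)/R)$.

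1. Let $g_b$ be the increment of $\sqrt MB$ over cell $b$, and put $L'=L-L^{0.99}$. The piecewise linear interpolant of $B$ at the cell boundaries is independent of the interpolation error. Anderson's inequality and (3.2) therefore give
$$\mathbb P(\operatorname{osc}(h_\Delta*\nu_g)\le L')\ge\mathbb P(\sqrt M\operatorname{osc}(h_\Delta'*B)\le L')\ge\mathbb P(\pi\sqrt M\operatorname{osc}B\le L').$$
Let $\mathcal K$ be the set of vectors $v$ with sum zero, $\operatorname{osc}(h_\Delta*\nu_v)\le L'$, and $\max_b|v_b|\le\mu^{3/5}$. Each $g_b$ has variance at most $\mu$. By (b), the last condition costs at most the factor $(1-2\mathrm e^{-\mu^{1/5}/2})^R=\mathrm e^{-o(T)}$. Hence, by (c),
$$\mathbb P(g\in\mathcal K)\ge\exp(-(\pi^4/2+o(1))T).\tag{3.5}$$

2. We round $g$ to integer cell counts so that the error is a second difference, as in sigma-delta quantization [3]. Let
$$\Pi:=\{(a_{b+1}-2a_b+a_{b-1})_b:\ a\in[0,1)^R,\ a_0=0\}.$$
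The second difference is injective on $\{a_0=0\}$. Thus $\Pi$ is a fundamental domain of a sublattice of some finite index $s$ in the lattice of integer vectors with sum zero. In the coordinates $v_1,\dots,v_{R-1}$, it has volume $s$. As $m$ runs through the integer vectors with sum $M$, the sets $m-\mu\mathbf 1-\Pi$ cover the hyperplane $\sum_bv_b=0$ exactly $s$ times. Let $\mathcal M$ consist of those $m$ for which this set meets $\mathcal K$.

Write $p_\mu$ for the Poisson weights with mean $\mu$, and $\varphi_\mu$ for the centered normal density with variance $\mu$. The cell counts of $\theta$ equal $m$ with probability $\prod_bp_\mu(m_b)/p_M(M)$, while $g$ has density $\prod_b\varphi_\mu(v_b)/\varphi_M(0)$. For $v\in\mathcal K\cap(m-\mu\mathbf 1-\Pi)$, we have $|m_b-\mu-v_b|\le2$, and Stirling's formula gives
$$\log p_\mu(m_b)=\log\varphi_\mu(v_b)+\mathcal O(\mu^{-1/5}).$$
The total error is $\mathcal O(1+M\mu^{-6/5})=o(T)$. Integrating over the $s$-fold covering, we obtain
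$$\mathbb P(\text{the cell counts lie in }\mathcal M)\ge\mathrm e^{-o(T)}\,\mathbb P(g\in\mathcal K).\tag{3.6}$$

For $w\in\Pi$, the measure $\nu_w$ has a piecewise linear primitive with values $a_b-a_{b-1}$ at $b/R$. It is bounded by $1$, and by telescoping its integral over any arc has modulus at most $3/R$. Lemma 2.2 gives $\|h_\Delta*\nu_w\|_\infty\le C\log L$. Consequently,
$$\operatorname{osc}(h_\Delta*\nu_m)\le L'+C\log L\qquad\text{for }m\in\mathcal M.\tag{3.7}$$

3. Condition on counts $m\in\mathcal M$. Then $m_b\le2\mu$, and the knots are independent and uniform within their cells. Let $F$ be the primitive of $\sum_k\delta_{\theta_k}-\nu_m$ that vanishes at the cell boundaries, and put $\lambda=L^{0.97}$.

Call a block good if $|F|\le\lambda$ on it, and its knots have distance at least $2\Delta$ from each other and from its end points. By (a), the first requirement fails with probability at most $CL^2\mathrm e^{-\lambda^2/\mu}=o(1)$. The block contains at most $2L^3$ knots, and their densities sum to at most $2M$. Hence the second requirement fails with probability $\mathcal O(L^3M\Delta)=o(1)$.

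The integral $X_j$ of $F$ over the $j$-th block has a symmetric distribution, as one sees by reflecting the knots within their cells. Given the preceding blocks, the probability that block $j$ is good and that $X_j(X_1+\dots+X_{j-1})\le0$ is therefore at least $1/4$. With probability at least $4^{-H}=\mathrm e^{-o(T)}$, this holds for all $j$.

In that case $\operatorname{sep}\theta\ge2\Delta$, all partial sums of the $X_j$ are bounded by $\lambda\ell$, and $|\int_AF|\le6\lambda\ell$ for all arcs $A$. By Lemma 2.2,
$$\|U_\Delta-h_\Delta*\nu_m\|_\infty\le CL^{0.97}\log L.$$
Now (3.7) shows that $\theta\in\mathcal G_L$. The assertion follows from (3.5) and (3.6). □

*Proof of Theorem 3.1* The upper bound is contained in Lemma 3.2. The lower bound follows from Lemma 2.1 (ii) and Lemma 3.3, applied with $L-C$ in place of $L$. □

## 4 Optimal parameters for random supports

We now return to $\mathbf V_M(\sigma)$, and allow the search to be restricted to a list of candidates.

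**Theorem 4.1** *Let $N=2^J\ge M^2$, and let $I$ be a uniformly random $M$-element subset of $\{0,\dots,N-1\}$. Let $\Sigma\subset\{1,\dots,N-1\}$ be a set of $S$ parameters, fixed independently of $I$, at least half of which are odd. If $S\ge\sqrt M$ and $\log S=o(M)$, then with high probability*
$$\min_{\sigma\in\Sigma}\log\kappa_2(\mathbf V_M(\sigma))=(1+o(1))\,\pi^2\sqrt{\frac M{2\log S}} .$$

The choice $\Sigma=\{1,\dots,N-1\}$ gives (1.1). In the proofs, we take $n_1,\dots,n_M$ independent and uniform modulo $N$. They are distinct with probability at least $1/2$, so statements that hold with high probability carry over to random subsets.

Second moment arguments for dilations appear in [1]. Since our events are very rare, we first perturb the knots so that most pairs of dilations become exactly independent. For an integer $1\le K<N$, let $\xi_k^\sigma$ be independent of each other and of $\mathbf n$, with density proportional to $\cos^{2K}(\pi t)$ on $\mathbb T$. For odd $\sigma\in\Sigma$, put $\theta^\sigma:=\sigma\mathbf n/N+\xi^\sigma$.

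**Lemma 4.2** *Each $\theta^\sigma$ is uniform on $\mathbb T^M$. Let $\mathcal G\subset\mathbb T^M$ have measure $p>0$. With probability at least*
$$1-\frac{4K^3}{pS}-MS\,\mathrm e^{-K^{1/3}},$$
*some $\theta^\sigma$ lies in $\mathcal G$, and all $|\xi_k^\sigma|$ are at most $K^{-1/3}$.*

*Proof* The density is a trigonometric polynomial of degree $K$ and is bounded by $2\sqrt K\mathrm e^{-\pi^2K|t|^2}$. Hence $\mathbb P(|\xi_k^\sigma|>K^{-1/3})\le\mathrm e^{-K^{1/3}}$. Since $\sigma$ is odd and $K<N$, we have $\mathbb E\,e(r\theta_k^\sigma)=0$ for all $r\ne0$. This proves uniformity.

For $\tau\ne\sigma$ and $r,s\ne0$, the expectation of $e(r\theta_k^\sigma+s\theta_k^\tau)$ vanishes unless
$$|r|,|s|\le K\qquad\text{and}\qquad r\sigma+s\tau\equiv0\pmod N .$$
We may take $s>0$. For given $\sigma,r,s$, there are at most $K$ solutions $\tau$. Thus $\theta^\sigma$ and $\theta^\tau$ are independent for all but at most $2K^3$ values of $\tau$, including $\tau=\sigma$.

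The number $X$ of parameters with $\theta^\sigma\in\mathcal G$ therefore satisfies $\mathbb EX\ge pS/2$ and $\operatorname{Var}X\le2K^3\,\mathbb EX$. Chebyshev's inequality completes the proof. □

*Proof of Theorem 4.1* Put $L_0=\pi^2\sqrt{M/(2\log S)}$. It satisfies (3.1), and $\pi^4M/(2L_0^2)=\log S$. Fix $0<\epsilon<1$. Constants may now depend on $\epsilon$.

1. For the lower bound, let $L=(1-\epsilon)L_0$. The knots $\sigma n_k/N$ are independent and uniform on the grid with $N_\sigma:=N/\gcd(\sigma,N)$ points. They can thus be obtained by rounding down uniform knots. If $N_\sigma\ge M^2/\sqrt L$, Lemma 3.2 gives
$$\mathbb P(\kappa(\sigma\mathbf n/N)\le\mathrm e^L)\le S^{-(1-\epsilon)^{-2}+o(1)}=o(1/S),$$
and we take the union over these $\sigma$.

All remaining $N_\sigma$ divide the largest power of two $N'$ below $M^2/\sqrt L$. With probability at least $1-\mathrm e^{-M(M-1)/(2N')}\to1$, two indices are congruent modulo $N'$. All remaining matrices are then singular.

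2. For the upper bound, let $L=(1+\epsilon)L_0$. By Lemma 3.3, $\mathcal G_L$ has measure at least $S^{-1+\epsilon/2}$. We apply Lemma 4.2 with $K=\lceil S^{\epsilon/7}\rceil$. With high probability, there is an odd $\sigma\in\Sigma$ with $\theta^\sigma\in\mathcal G_L$ and $\max_k|\xi_k^\sigma|\le K^{-1/3}$.

Suppose first that $K\ge M^{12}$. The perturbations are then at most $M^{-4}$, while $\Delta=1/(L^4M)\ge M^{-3}$. Hence $\operatorname{sep}(\sigma\mathbf n/N)\ge\Delta$ and $\Omega_\Delta(\sigma\mathbf n/N)\le L+C$. Lemma 2.1 (ii) gives $\log\kappa(\sigma\mathbf n/N)\le L+C$.

3. Now suppose that $K<M^{12}$. Then $S\le M^{84/\epsilon}$ and $L\ge c\sqrt{M/\log M}$, while $K\ge M^{\epsilon/14}$. Put $\Delta'=1/(M^3S)$. The probability that $0<|\sigma(n_k-n_l)/N|<\Delta'$ for some $k,l$ and some odd $\sigma\in\Sigma$ is at most $1/M$. For distinct indices, we may therefore assume that $\operatorname{sep}(\sigma\mathbf n/N)\ge\Delta'$ for all these $\sigma$.

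For fixed odd $\sigma$ and fixed $x$, consider the independent variables
$$Y_k=h_{\Delta'}(x-\sigma n_k/N)-h_{\Delta'}(x-\theta_k^\sigma).$$
By (2.2), $|Y_k|\le C\log M$ and $|\mathbb EY_k|\le\|h'_{\Delta'}\|_1/N\le C(\log M)/M^2$. If $|\xi_k^\sigma|\le K^{-1/3}$ and $|x-\theta_k^\sigma|\ge K^{-1/6}$, then $|Y_k|\le CK^{-1/6}$. It follows that $\mathbb EY_k^2\le CK^{-1/6}\log^2M$. Bernstein's inequality now yields
$$\mathbb P\Big(\Big|\sum_kY_k\Big|>\epsilon L\Big)\le\mathrm e^{-M^c}.$$
We take the union over all odd $\sigma\in\Sigma$ and over $M/\Delta'$ equidistant points $x$, which gives polynomially many events. Both potentials have Lipschitz constant at most $CM/\Delta'$. Thus, with high probability, their oscillations differ by at most $2\epsilon L+C$ for every such $\sigma$.

For the parameter found in step 2, Lemma 2.1 (i) and (ii) give
$$\log\kappa(\sigma\mathbf n/N)\le\Omega_{\Delta'}(\theta^\sigma)+2\epsilon L+C\le\log\kappa(\theta^\sigma)+2\epsilon L+C\log M\le(1+3\epsilon)L .$$
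Since $\epsilon$ is arbitrary, the theorem follows. □

To leading order, only the number of candidates matters. For example, the $M$ primes tested in [16, Algorithm 4.5] are as good as any other fixed list of $M$ odd parameters. We also obtain the lengths $N$ at which stability becomes possible.

**Corollary 4.3** *Let $N=2^J\ge M^2$, and let $I$ be uniformly random.*

(i) *If $\log N\sim\pi^4M/(2a^2\log^2M)$ for a fixed $a>0$, then $\kappa_{\min}=M^{a+o(1)}$ with high probability. If $\log N=o(M/\log^2M)$, then $\kappa_{\min}$ exceeds any fixed power of $M$ with high probability.*

(ii) *The sequence $\kappa_{\min}$ is bounded in probability if and only if $\liminf(\log N)/M>0$.*

*Proof* Part (i) follows from (1.1). So does the necessity in (ii), after passing to a subsequence. Conversely, let $\log N\ge cM$, and let $L\to\infty$ with $L\le\sqrt M$. Theorem 4.1, applied to $\lceil\mathrm e^{M/L}\rceil$ odd parameters, gives $\log\kappa_{\min}=\mathcal O(\sqrt L)$ with high probability. As $L$ may grow arbitrarily slowly, the assertion follows. □

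The distance criterion does not find these well-conditioned matrices.

**Theorem 4.4** *Under the assumptions of Theorem* 4.1, *with high probability every $\widetilde\sigma$ that maximizes $d_\sigma$ over $\Sigma$ satisfies*
$$\log\kappa_2(\mathbf V_M(\widetilde\sigma))\ge\sqrt M/\log^3M .$$

*Proof* 1. For $S\le M^{50}$, this follows from Theorem 4.1. Let $S>M^{50}$. At most $M^5$ parameters have $N_\sigma<M^5$. By step 1 of the proof of Theorem 4.1, with $M^5$ in place of $S$, they all satisfy the asserted bound with high probability.

2. The cyclic gaps of a uniform $\theta\in\mathbb T^M$ are uniformly distributed on a simplex. Hence $\mathbb P(\operatorname{sep}\theta\ge\delta)=(1-M\delta)^{M-1}$ for $0\le\delta<1/M$. Conditioned on this event, the gaps are distributed as $\delta+(1-M\delta)s_k$, where $s_k$ are unconditioned gaps.

Now $D-1$ is the oscillation of the partial sums of the numbers $1-M\cdot\text{gap}$. The conditioning therefore multiplies $D-1$, in law, by $1-M\delta$. By (a) and (c) in Section 3,
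$$\mathbb P\big(D(\theta)\le\sqrt M/\log M\ \big|\ \operatorname{sep}\theta\ge\delta\big)\le\mathrm e^{-c\log^2M}\qquad\text{for }0\le M\delta\le\tfrac12.\tag{4.1}$$

3. Define $\delta$ by $(1-M\delta)^{M-1}=M^{46}/S$. Then $\delta\ge M^{-2}$ and $M\delta\to0$. Lemma 4.2 with $K=M^{15}$ shows that $d_{\widetilde\sigma}/N\ge\delta-2M^{-5}$ with high probability.

For each $\sigma$ with $N_\sigma\ge M^5$, represent $\sigma\mathbf n/N$ as the result of rounding down a uniform vector $\vartheta^\sigma$. If $d_\sigma/N\ge\delta-2M^{-5}$, then $\operatorname{sep}\vartheta^\sigma\ge\delta-3M^{-5}$. The latter event has probability at most $2M^{46}/S$. By (4.1), the expected number of $\sigma$ for which it occurs together with $D(\vartheta^\sigma)\le\sqrt M/\log M$ tends to zero.

Thus, if $N_{\widetilde\sigma}\ge M^5$, we may assume that $D(\vartheta^{\widetilde\sigma})>\sqrt M/\log M$. Lemma 2.1 (iv) gives $\Omega_{1/M}(\vartheta^{\widetilde\sigma})\ge c\sqrt M/\log^2M$. Rounding changes this quantity by $o(1)$, and Lemma 2.1 (i) completes the proof. □

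## 5 Worst-case supports

Finally, we drop the assumption that $I$ is random. The upper bound below uses the kind of averaging known for the discrepancy of dilates [7]. The lower bound builds on Paley's idea of using characters that are biased on small integers [15].

**Theorem 5.1** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $M$ and all $N=2^J\ge4M$.*

(i) *For every support of size $M$, at least half of the odd $\sigma$ satisfy $\log\kappa_2(\mathbf V_M(\sigma))\le C\sqrt M\log M$.*

(ii) *There is a support of size $M$ with $\log\kappa_{\min}\ge c\sqrt M\log\log M$.*

*Proof* 1. Let $\sigma$ be a uniformly random odd residue. For $d\not\equiv0 \pmod N$, the point $\sigma d/N$ is uniform on the odd multiples of $\gcd(d,N)/N$, so that $\mathbb P(|\sigma d/N|\le t)\le4t$. Hence the knots have separation at least $\Delta=1/(16M^2)$ with probability at least $7/8$.

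The mean of $e(r\sigma d/N)$ is $1$ if $N$ divides $rd$, and is $0$ or $-1$ otherwise. Therefore $\mathbb E|\sum_ke(r\sigma n_k/N)|^2\le M\gcd(r,N)$. By (2.1),
$$\mathbb E\,\Omega_\Delta\le2\sqrt M\sum_{r\ge1}\frac{\mathrm e^{-2\pi r\Delta}}r\sqrt{\gcd(r,N)}\le2\sqrt M\sum_{v\ge0}2^{-v/2}\sum_{r\ge1}\frac{\mathrm e^{-2\pi r\Delta}}r\le C\sqrt M\log M .$$
Markov's inequality and Lemma 2.1 (ii) give (i).

2. For (ii), let $Q$ be the power of two with $Q/4<M\le Q/2$. It suffices to construct a support modulo $Q$ and multiply it by $N/Q$. Put $y=\lfloor\sqrt{\log M}\rfloor$ and
$$\phi(t)=\sum_{r<y,\ r\text{ odd}}w_r\cos2\pi rt,\qquad w_r=\Big(1-\frac ry\Big)\frac{\mathrm e^{-2\pi r/M}}r .$$
Then $\sum_rw_r\ge c\log\log M$. The value $\phi(t)$ is half the difference of a Fejér mean of $h_{1/M}$ at $t+1/2$ and at $t$. Consequently, for any $M$ knots,
$$\Big|\sum_k\phi(x-\theta_k)\Big|\le\Omega_{1/M}(\theta)\qquad\text{for all }x.\tag{5.1}$$

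3. We choose a character by a high moment argument, as in [5]. For odd $0<a,b<Q/4$, the average of $\chi(a)\bar\chi(b)$ over the even primitive characters modulo $Q$ is $1$ if $a=b$ and $0$ otherwise. This follows by subtracting the orthogonality relations for even characters modulo $Q$ and $Q/2$.

Expand $(\sum_rw_r\chi(r))^y=\sum_a\beta_a\chi(a)$. There are at most $4^y$ terms, all with $a\le y^y<Q/4$. The mean square over $\chi$ is therefore $\sum_a\beta_a^2\ge4^{-y}(\sum_rw_r)^{2y}$. Hence some even primitive $\chi$ satisfies
$$\Big|\sum_rw_r\chi(r)\Big|\ge\frac12\sum_rw_r\ge c\log\log M.$$

4. Define
$$f(n):=\frac MQ+\frac18\operatorname{Re}\chi(n)+\frac18\operatorname{Im}\chi(n-Q/4),\qquad n=0,\dots,Q-1 .$$
Then $0\le f\le1$ and $\sum_nf(n)=M$. Recall that $\sum_n\chi(n)e(an/Q)=G\,\bar\chi(a)$, where the Gauss sum $G$ has modulus $\sqrt Q$.

For odd $\sigma$, put $Z_\sigma=G\,\bar\chi(\sigma)\sum_rw_r\bar\chi(r)$. Since $\chi$ is even and $\cos(\pi r\sigma/2)=0$ for odd $r$, we obtain
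$$\sum_nf(n)\,\phi(x-\sigma n/Q)=\begin{cases}\frac18\operatorname{Re}Z_\sigma&\text{for }x=0,\\[2pt] \frac18\operatorname{Im}Z_\sigma&\text{for }x=\sigma/4.\end{cases}\tag{5.2}$$
For every odd $\sigma$, one of these two values has modulus at least $c\sqrt M\log\log M$.

5. It remains to round $f$ to an indicator function. We use the partial coloring theorem of Lovett and Meka [11] in the following form. Let $f_0\in[0,1]^s$, $v_j\in\mathbb R^s$, and $\lambda_j\ge0$ with $\sum_j\mathrm e^{-\lambda_j^2/16}\le s/16$. Then there is $f_1\in[0,1]^s$, with at least $s/2$ entries in $\{0,1\}$, such that $|\langle f_1-f_0,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$.

We apply this repeatedly to the $s$ fractional entries of $f$, as long as $s\ge32$. For the all-one vector, we take $\lambda_j=0$, so that the sum remains $M$. For the $Q$ vectors $(\phi(x-\sigma n/Q))_n$ in (5.2), we take $\lambda_j=4\sqrt{\log(32Q/s)}$.

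Since $4y<Q$, the Hausdorff–Young inequality gives $\sum_n\phi(x-\sigma n/Q)^4=Q\int\phi^4\le CQ$. The restriction of such a vector to $s$ entries therefore has Euclidean norm at most $C(sQ)^{1/4}$. As $s$ is at least halved in each round, the total change in each sum (5.2) is $\mathcal O(\sqrt Q)$.

By changing a bounded number of further entries, we obtain the indicator function of a set of exactly $M$ indices that contains $0$ and $Q/2$. This changes each sum by $\mathcal O(\log y)$. For even $\sigma$, the resulting matrix is singular. For odd $\sigma$, the assertion follows from (5.1), (5.2) and Lemma 2.1 (i). □

Several questions remain open. The two bounds in Theorem 5.1 differ by a factor of order $\log M/\log\log M$, and we have not determined the exact worst-case order. Theorem 4.1 is asymptotic, and it provides no way to find an optimal parameter other than testing the candidates. Finally, all our results concern square matrices. They do not limit the rectangular systems of [17], for which the best balance between dilation and additional rows is a separate problem.

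## References

1. Alon, N., Peres, Y.: Uniform dilations. Geom. Funct. Anal. **2**, 1–28 (1992)
2. Blatt, H.-P.: On the distribution of simple zeros of polynomials. J. Approx. Theory **69**, 250–268 (1992)
3. Daubechies, I., DeVore, R.: Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. Ann. of Math. **158**, 679–710 (2003)
4. Giesbrecht, M., Labahn, G., Lee, W.-s.: Symbolic-numeric sparse interpolation of multivariate polynomials. J. Symbolic Comput. **44**, 943–959 (2009)
5. Granville, A., Soundararajan, K.: Large character sums. J. Amer. Math. Soc. **14**, 365–397 (2001)
6. Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete **32**, 111–131 (1975)
7. Konyagin, S.V., Ruzsa, I.Z., Schlag, W.: On uniformly distributed dilates of finite integer sequences. J. Number Theory **82**, 165–187 (2000)
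8. Kuiper, N.H.: Tests concerning random points on a circle. Nederl. Akad. Wetensch. Proc. Ser. A **63**, 38–47 (1960)
9. Levin, B.Ya.: Lectures on Entire Functions. American Mathematical Society, Providence (1996)
10. Li, W.V., Shao, Q.-M.: Gaussian processes: inequalities, small ball probabilities and applications. In: Handbook of Statistics, vol. 19, pp. 533–597. North-Holland, Amsterdam (2001)
11. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44**, 1573–1582 (2015)
12. Mogul'skii, A.A.: Small deviations in a space of trajectories. Theory Probab. Appl. **19**, 726–736 (1974)
13. Moitra, A.: Super-resolution, extremal functions and the condition number of Vandermonde matrices. In: Proc. STOC '15, pp. 821–830 (2015)
14. Montgomery, H.L., Vaughan, R.C.: The large sieve. Mathematika **20**, 119–134 (1973)
15. Paley, R.E.A.C.: A theorem on characters. J. London Math. Soc. **7**, 28–32 (1932)
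16. Plonka, G., Wannenwetsch, K., Cuyt, A., Lee, W.-s.: Deterministic sparse FFT for M-sparse vectors. Numer. Algorithms **78**, 133–159 (2018)
17. Plonka, G., von Wulffen, T.: Deterministic sparse sublinear FFT with improved numerical stability. Results Math. **76**, 53 (2021)
18. Shah, R., Urschel, J.: On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. Preprint, arXiv:2604.15135 (2026)
19. Shorack, G.R., Wellner, J.A.: Empirical Processes with Applications to Statistics. Wiley, New York (1986)
20. Tucci, G.H., Whiting, P.A.: Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. J. Theoret. Probab. **27**, 826–862 (2014)
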